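# Any Efficient Sort Will Do: Active Ranking by Shuffling and Re-sorting under Bradley–Terry Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to choose pairwise comparisons is to run a sorting algorithm several times on noisy outcomes, discard its outputs, and fit a Bradley–Terry model to the comparisons it made. We prove that this works for *every* sorting algorithm, provided the input is reshuffled before each run. Suppose that outcomes follow the Bradley–Terry model with arbitrary scores, and that a run on $n$ items makes at most $\tau n$ comparisons. For fixed $\delta>0$, after $\tilde O(\sqrt\tau/\varepsilon^2)$ runs and with high probability, the maximum likelihood ranking correctly orders every pair whose scores differ by at least $\varepsilon$, outside a set of $\delta n$ items. For this criterion, every $O(n\log n)$ sort is therefore within polylogarithmic factors of the minimax-optimal adaptive strategy. If sorts may repeat comparisons, the factor $\sqrt\tau$ (up to logarithms), the exceptional items and the shuffle are all necessary. For Poisson scores of rate $\lambda\ge1$ and $\log n\lesssim k\le\lambda^2$, a constrained likelihood fit to $k$ runs of any $O(n\log n)$ sort has expected average displacement $\tilde O(\lambda/\sqrt k)$.

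## 1 Introduction

We study how to choose the pairs to compare when $n$ items are to be ranked from noisy outcomes. The question arises in tournaments, in crowdsourced surveys and in the evaluation of language models. When the items vary widely in strength, a random pair is nearly always a mismatch, and its outcome teaches us little.

Maystre and Grossglauser [2015] proposed to let a sorting algorithm choose the pairs. Their method calls the algorithm repeatedly, answers each query with a single noisy comparison, and computes the maximum likelihood (ML) ranking from the pooled outcomes. They present the algorithm as a black box. Their guarantees for sorting, however, concern only the output of Quicksort, which the method discards. This leaves open whether the method itself works, and whether its success comes from Quicksort or from sorting as such.

We show that it comes from sorting. This is not evident, because a correct sorting algorithm can finish a noisy run without ever comparing a given item to anything of similar strength. We obtain the following results for the Bradley–Terry (BT) model, always with a fresh shuffle before each run.

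In Section 2 we consider an arbitrary adaptive procedure, and (a) we bound the error of the ML ranking by how often each item is involved in a close call. No assumption on the comparison graph or on the range of the scores is needed.

In Section 3 we show that sorting forces close calls on most items. Hence (b) for every score vector and every sort making at most $\tau n$ comparisons, $\tilde O(\sqrt\tau/\varepsilon^2)$ runs resolve all gaps of size $\varepsilon$ outside a fixed small fraction of the items. For Poisson scores and $O(n\log n)$ sorts, (c) a constrained ML ranking attains the optimal average displacement up to polylogarithmic factors, in the range of budgets given in Section 4.

In Section 4 we prove (d) the matching lower bounds, including a sort that needs $\sqrt\tau/\varepsilon^2$ runs up to a logarithm.

**Notations.** The $n\ge3$ items have scores $\theta_1\ge\dots\ge\theta_n$. This numbering is not available to any algorithm. A ranking $\sigma$ gives item $i$ the position $\sigma(i)$. A pair $i<j$ with $\sigma(i)>\sigma(j)$ is an *inversion*, and an *$\varepsilon$-inversion* if also $\theta_i-\theta_j\ge\varepsilon$.

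We call $\sigma$ *$(\varepsilon,\delta)$-accurate* if some set of at most $\delta n$ items meets every $\varepsilon$-inversion. Let $\nu_\varepsilon(\sigma)$ be the largest number of disjoint $\varepsilon$-inversions. The items of a largest such family meet every $\varepsilon$-inversion, so $2\nu_\varepsilon(\sigma)\le\delta n$ implies accuracy.

The average displacement is $\Delta(\sigma)=\frac1n\sum_i|\sigma(i)-i|$. The quantity $n\Delta(\sigma)$ lies between the number of inversions and twice that number [Diaconis and Graham, 1977]. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides polylogarithmic factors.

### 1.1 Bradley–Terry Model and Sampling Scheme

Let $F(s)=1/(1+e^{-s})$. In each comparison, $a$ beats $b$ with probability $F(\theta_a-\theta_b)$, independently of the past. An *upset* is a comparison won by the item with the larger index.

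A *procedure* sees $n$ slots, each holding an item. It chooses pairs of slots to compare, using the outcomes of its current run and possibly its own randomness. It makes at most $T$ comparisons whatever the outcomes, and we take $T\ge n$. With $k$ runs, we write
$$\tau=T/n,\qquad m=kT,\qquad L=\log m .$$

> **Algorithm 1.** Repeat $k$ times: assign the items to the slots by a fresh uniform permutation, run the procedure, and record the winner and loser of each comparison. Return a near-ML ranking of the pooled record.

Let $\ell(\theta')=\sum\log F(\theta'_{\rm winner}-\theta'_{\rm loser})$ be the log-likelihood of the record. A ranking is *near-ML* if it lists in nonincreasing order the coordinates of some $\theta'$ with
$$\ell(\theta')\ge\sup\ell-10nL .$$
This covers the exact ML estimate when it exists, as well as approximate maximizers and every way of breaking ties.

### 1.2 Related Work

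The closest work is by Maystre and Grossglauser [2015, 2017]. For Poisson scores of rate $\lambda$, the later paper shows that one Quicksort run has average displacement $O(\lambda^2)$, and that a majority vote over $O(\lambda^2\log^5n)$ runs reduces it to $o(\lambda)$. It notes that neither Mergesort nor the ML step is covered. Szörényi et al. [2015] also aggregate Quicksort runs. Both aggregation results rely on an identity of Ailon [2008] for the pair marginals of Quicksort. Other analyses of noisy sorting concern the outputs of particular algorithms [Alonso et al., 2004; Geissmann and Penna, 2018]. We know of no earlier guarantee on the information collected by an arbitrary sort.

A different approach makes the queries reliable by repeating them [Falahatgar et al., 2017, 2018; Ren et al., 2019; Basu Roy Chowdhury et al., 2026]. Purpose-built algorithms of this kind remove all $\varepsilon$-inversions with $O(n\log n/\varepsilon^2)$ comparisons. We do not improve that count. We show that, for all but a small fraction of the items, every efficient sort comes close to it while ignoring the noise.

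Error bounds for spectral and ML estimates are usually stated in terms of a given comparison graph and of the range of the scores [Negahban et al., 2012; Hajek et al., 2014; Han et al., 2026]; see also Yang and Ma [2026]. Chen et al. [2022] treat wide ranges under random sampling. Here the graph depends on the outcomes, is chosen by an unknown rule, and may span any range.

Several of our tools are standard. Controlling the likelihood by Hellinger affinities and a union bound follows Wong and Shen [1995] and Zhang [2006]. Measuring disorder by deleted items comes from property testing [Ergün et al., 2000]. The lower bounds use change of measure for adaptive sampling, as in Kaufmann et al. [2016].

## 2 Maximum Likelihood after Shuffling

In this section the procedure need not sort.

### 2.1 Close Calls Control the Error

We generate each comparison from an independent variable $Z$ with distribution function $F$, letting $a$ beat $b$ when $\theta_a-\theta_b>Z$. We say that $a$ *faces the bar* $\theta_b+Z$, and that $b$ faces the bar $\theta_a-Z$. Almost surely, each item wins exactly when its score exceeds its bar.

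For an interval $I$, let $J_i(I)$ be the probability that item $i$ faces at least one bar in $I$ during one run. For $i<n$, define
$$I_i=[\theta_{i+1}-1,\ \theta_i+1],\qquad J_i=J_i(I_i),\qquad H(\eta)=\#\{i<n:J_i\le\eta\}.$$
We think of $J_i$ as the probability of a close call. Close calls are needed: moving $\theta_i$ anywhere within $I_i$ leaves the whole record unchanged with probability at least $1-kJ_i$. The next theorem shows that they also suffice.

**Theorem 1.** *Fix any scores, any procedure, and $\varepsilon,\eta\in(0,1]$. With probability at least $1-m^{-3}$, every near-ML ranking $\sigma$ obtained from $k$ shuffled runs satisfies*
$$\nu_\varepsilon(\sigma)\le H(\eta)+\frac{CnL}{k\eta\varepsilon^2}.$$

We outline the argument, which is given in full in Appendix A. Suppose that a candidate model reverses many disjoint pairs. For each pair and each run, the shuffle contains a fair coin that decides which of the two items gets which of their two slots. The procedure learns nothing about this coin until a bar falls near the pair's scores. At that moment it is too late to choose the opponent, and with constant probability the comparison is one on which the candidate and the truth disagree. The resulting loss of likelihood is large enough for a union bound over all candidates.

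### 2.2 The Case of Quicksort

Theorem 1 already covers the original method of Maystre and Grossglauser.

**Corollary 1.** *For any scores and $\varepsilon,\delta\in(0,1]$, take $k\ge C\varepsilon^{-2}\delta^{-1}\log(n/\varepsilon\delta)$ runs of randomized Quicksort. With probability at least $1-n^{-3}$, every near-ML ranking is $(\varepsilon,\delta)$-accurate.*

*Proof.* Ailon [2008] showed that, for all scores, Quicksort places $a$ before $b$ with probability $F(\theta_a-\theta_b)$. Replace $\theta_i$ first by $\theta_{i+1}+1$ and then by $\theta_{i+1}-1$. The two probabilities that $i$ precedes $i+1$ differ by $F(1)-F(-1)>0.4$. With the same randomness, both executions agree with the original one unless $i$ faces a bar in $I_i$. Hence $J_i>0.4$ for all $i<n$. Apply Theorem 1 with $\eta=0.4$ and $T=n^2$. ∎

## 3 Ranking by Any Sort

A *sorting procedure* is a procedure that always ends with a list of all the items in which each has beaten the next during that run. We call this list its *path*. With noiseless comparisons, the path is the true order. Conversely, every sorting algorithm fits the definition.

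**Claim.** *A correct comparison sort with worst-case cost $T$ is a sorting procedure if queries implied by transitivity are answered without a new comparison.*

*Proof.* The recorded outcomes stay acyclic, so they agree with some total order. The algorithm therefore halts within $T$ queries, and by correctness only one total order agrees with them. Neighbors in that order were compared directly, since otherwise exchanging them would give a second such order. ∎

Quicksort, Mergesort and binary insertion never ask an implied query, so they need no modification. The definition also admits procedures that repeat comparisons.

### 3.1 Arbitrary Scores

**Theorem 2.** *Fix any scores, any sorting procedure making at most $T=\tau n$ comparisons, and $\varepsilon,\delta\in(0,1]$. Suppose that the number of shuffled runs satisfies*
$$k\ \ge\ C\,\frac{\sqrt\tau}{\varepsilon^2\delta^{5/2}}\ \log^{3/2}\!\Big(\frac{e\tau}{\delta}\Big)\log\frac{T}{\varepsilon\delta}.$$
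*Then, with probability at least $1-n^{-3}$, every near-ML ranking is $(\varepsilon,\delta)$-accurate.*

The procedure may even be designed by an adversary who knows the scores. If $T=O(n\log n)$ and $\delta$ is fixed, the total cost is $\tilde O(n/\varepsilon^2)$.

The proof, in Appendix B.1, bounds $H(\eta)$. Consider a group of similar items that rarely have close calls. The path enters each of them from well above and leaves to well below. Between two visits it must climb back over the group, which takes an upset. Long upsets are too improbable to be collected in quantity. Short upsets involve items near the group, and the shuffle forces these items to have few close calls as well.

### 3.2 Poisson Scores

We now take the model of Maystre and Grossglauser, in which the gaps $\theta_i-\theta_{i+1}$ are independent $\mathrm{Exp}(\lambda)$ variables. To bound the displacement we must keep the exceptional items from moving far. We do this by choosing among the near-ML rankings.

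Let $\rho(j)$ be the number of items, including $j$, from which $j$ can be reached by a chain of at most $4\log_2n$ recorded wins. Call a ranking *$b$-banded* if it puts $i$ before $j$ whenever $\rho(j)-\rho(i)>b$. The *banded ML ranking* is a near-ML ranking that is $b$-banded for the smallest possible integer $b\ge0$.

This estimate does not use $\lambda$. The values $\rho(j)$ come from breadth-first search. Testing a value of $b$ amounts to maximizing the concave function $\ell$ under constraints $\theta'_i\ge\theta'_j$, with ties broken by $\rho$.

**Theorem 3.** *Let the scores be Poisson with rate $\lambda\ge1$. Take any sorting procedure and $k\ge CL$ shuffled runs, and put $\mu=\lambda\tau^{1/4}/\sqrt k$. The banded ML ranking $\sigma$ satisfies*
$$\mathbf E\,\Delta(\sigma)\le CL^4(\mu+\sqrt\mu).$$
*Moreover, $\max_i|\sigma(i)-i|\le C\lambda L^2$ with probability at least $1-Cm^{-3}$.*

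For $\lambda\le n$, every $O(n\log n)$ sort thus reaches expected average displacement $o(\lambda)$ after polylogarithmically many runs, and $o(1)$ after $\tilde O(\lambda^2)$ runs.

The proof is in Appendix B.2. Its additional ingredient is that the recorded wins of any sorting procedure contain a short chain from each item to every item well below it.

## 4 Limits of Active Ranking

A *strategy* is any adaptive rule for choosing comparisons, followed by any estimator. We first record the benchmarks for Theorems 2 and 3. All proofs for this section are in Appendix C.

**Theorem 4.** *Let $n$ be large, and consider a strategy making at most $m$ comparisons.*

*(a) Let $\varepsilon\in(0,1]$. If the strategy is $(\varepsilon,1/100)$-accurate with probability at least $2/3$ for every assignment of scores, then $m\ge cn/\varepsilon^2$.*

*(b) Let the scores be Poisson with rate $\lambda\le n$, and let the items have uniformly random names. If $n\le m\le c\lambda^2n$, then $\mathbf E\Delta\ge c\lambda\sqrt{n/m}$.*

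For $O(n\log n)$ sorts and fixed $\delta\le1/100$, Theorem 2 is therefore minimax optimal up to polylogarithmic factors. In the range of part (b), Theorem 3 is within a factor $CL^4\tau^{3/4}$ of the Bayes risk.

The next result concerns the worst sorting procedure. Both of its examples repeat comparisons.

**Theorem 5.** *Let $n$ be large.*

*(a) For $Cn\log n\le T\le n^{3/2}$, some sorting procedure with bound $T$ has the following property. Let $\varepsilon\in(0,1]$ and $(\log n)/n\le\delta\le1/100$. Any estimator based on $k$ shuffled runs that is $(\varepsilon,\delta)$-accurate with probability at least $2/3$ for every assignment of scores needs*
$$k\ge\frac{c\sqrt{\tau/\delta}}{\varepsilon^2\log n}.$$

*(b) Without shuffling, some sorting procedure with $T=O(n\log n)$ needs $k\ge cn$ runs for the same guarantee with $(\varepsilon,\delta)=(1/4,1/10)$.*

For fixed $\delta\le1/100$ and $T$ in this range, the worst sorting procedure thus needs $\sqrt\tau/\varepsilon^2$ runs, up to logarithmic factors in both directions. Taking $\delta=(\log n)/n$ shows that the exceptional items cannot be dispensed with: even an $O(n\log n)$ sort may need $c\sqrt n/\log n$ runs to remove all $1$-inversions.

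## 5 Conclusion

Under BT noise, ranking by repeated sorting needs only three properties. The input is shuffled, each run is short, and each run ends with a path of wins through all the items. Nothing else about the algorithm enters the proofs.

Two questions remain. We do not know whether Theorem 3 holds for the ML ranking without the band. We also do not know whether the factor $\sqrt\tau$ is needed for sorts that never ask an implied query. We have not optimized the powers of $\delta$ and $L$.

## A Analysis of the Likelihood

We use the elementary bounds
$$F(-s)\le e^{-s},\qquad F'(s)\ge e^{-|s|}/4,\qquad F'(s+u)\le e^{|u|}F'(s).\tag{1}$$
For $i<j$, let $K_{ij}$ be the number of runs in which $i$ faces a bar in $[\theta_j-1,\theta_i+1]$. Then $K_{ij}\ge K_{i,i+1}$, and $K_{i,i+1}$ is binomial with parameters $k$ and $J_i$.

**Lemma 1.** *Let $\varepsilon\in(0,1]$, and let $M$ be a fixed family of disjoint pairs $(i,j)$ with $\theta_i-\theta_j\ge\varepsilon$. Let $(q_{ab})$ be a fixed array of probabilities with $q_{ab}+q_{ba}=1$ for all $a,b$, and with*
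$$q_{iv}\le q_{jv}\quad\text{for all }(i,j)\in M\text{ and all items }v.\tag{2}$$
*Let $\Lambda$ be the product over the record of $q_{\rm winner,loser}/F(\theta_{\rm winner}-\theta_{\rm loser})$. Then, for $x>0$,*
$$\mathbf P\Big(\Lambda\ge e^{-x}\ \text{ and }\sum_{(i,j)\in M}K_{ij}>Cx/\varepsilon^2\Big)\le3e^{-x}.$$

*Proof.* Condition on the procedure's own randomness. In each run, condition also on the slots of the items outside $M$ and on the unordered pair of slots occupied by each pair of $M$. What remains of the shuffles is one independent fair coin for each run and each pair. All coins start hidden.

*Revealing the coins.* Number the comparisons of all runs by $t$, with noise variables $Z_t$. The *candidates* at time $t$ are the one, two or four ordered pairs of items that could occupy the two chosen slots, given the coins revealed so far. Let $y_t$ and $z_t$ be the least and greatest values of $\theta_a-\theta_b$ over the candidates $(a,b)$.

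Call $t$ *open* if at least one of the two slots has a hidden coin. Call it *live* if it is open and $Z_t\in[y_t-1,z_t+1]$. After a live comparison, reveal the hidden coins of both slots.

If $t$ is not live, the same slot wins for every candidate. By induction, the choices of the procedure and the decisions to reveal depend only on the noise and on coins already revealed. Given this information, the hidden coins remain independent and fair.

Suppose that $(i,j)\in M$ and that $i$ faces a bar in $[\theta_j-1,\theta_i+1]$ while its coin is hidden. Say $i$ is in the first slot, with opponent $v$; the other case is symmetric. Then
$$Z_t\in[\theta_j-\theta_v-1,\ \theta_i-\theta_v+1].$$
If $v\ne j$, both $(i,v)$ and $(j,v)$ are candidates. If $v=j$, the candidates are $(i,j)$ and $(j,i)$. In both cases $t$ is live. A live comparison reveals at most two coins, so the number $R$ of live comparisons satisfies
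$$\sum_MK_{ij}\le2R.\tag{3}$$

*One candidate separates the two models.* Put
$$h_{ab}=\big|\arcsin\sqrt{F(\theta_a-\theta_b)}-\arcsin\sqrt{q_{ab}}\big|,\qquad r_t=F(z_t+1)-F(y_t-1).$$
Let $t$ be open, so that $z_t-y_t\ge\varepsilon$. Let the candidate $(a,b)$ attain $z_t$ and the candidate $(a',b')$ attain $y_t$. Either $a=a'$ or $(a,a')\in M$, and either $b=b'$ or $(b',b)\in M$. By (2), $q_{ab}\le q_{a'b}\le q_{a'b'}$. The derivative of $\arcsin\sqrt F$ is $\sqrt{F'}/2$, so
$$h_{ab}+h_{a'b'}\ge\frac12\int_{y_t}^{z_t}\sqrt{F'(s)}\,ds .$$
Let $d$ be the distance from $0$ to $[y_t,z_t]$. This interval has a subinterval of length $\varepsilon$ on which $|s|\le d+1$. By (1), the right-hand side is at least $(\varepsilon/4)e^{-(d+1)/2}$, while $r_t\le e^{1-d}$. Since $64e^2<500$, one of the two candidates satisfies
$$h^2\ge\varepsilon^2r_t/500.\tag{4}$$
Let $h_t$ be the value of $h$ for the pair actually compared. Call $t$ *separating* if it is open and $h_t$ satisfies (4). Let $R^*$ count the comparisons that are both live and separating.

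*Three supermartingales.* First condition on all the shuffles and on the past noise. The square root of the next factor of $\Lambda$ has conditional mean $\cos h_t\le e^{-h_t^2/2}$. Whether $t$ is separating is already determined, and if it is, then $t$ is live with probability $r_t$. Using $1+(e-1)r\le e^{2r}$, we obtain
$$\mathbf E\Big[\sqrt\Lambda\,\exp\Big(\tfrac12\sum_th_t^2\Big)\Big]\le1,\qquad \mathbf E\exp\Big(R^*-2\sum_{t\text{ separating}}r_t\Big)\le1 .$$

Next condition only on $Z_1,\dots,Z_t$ and on the coins revealed before time $t$. Whether $t$ is live is now determined. If it is, the candidates are equally likely, so $t$ is separating with probability at least $1/4$. The coins then revealed show whether it is. Since $\frac34+\frac1{4e}\le e^{-1/6}$,
$$\mathbf E\exp(R/6-R^*)\le1 .$$

By Markov's inequality, outside an event of probability $3e^{-x}$,
$$\sum_th_t^2\le2x-\log\Lambda,\qquad R^*\le x+\frac{1000}{\varepsilon^2}\sum_th_t^2,\qquad R\le6(R^*+x).$$
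If $\Lambda\ge e^{-x}$, these bounds and (3) give $\sum_MK_{ij}\le Cx/\varepsilon^2$. ∎

**Lemma 2.** *There is a fixed set $G$ of at most $m^{5n}$ vectors with the following property. Whenever $\sigma$ lists the coordinates of $\theta'$ in nonincreasing order, it does so for some $\theta''\in G$ with $\ell(\theta'')\ge\ell(\theta')-1$.*

*Proof.* Take the gaps of $\theta'$ along $\sigma$. Cap each at $\log(2m)$, round it down to a multiple of $1/(2nm)$, and set the last coordinate to zero. There are at most $n!\,(2nm\log(2m)+1)^n\le m^{5n}$ possible results.

Consider one term of $\ell$. If $\sigma$ puts the winner after the loser, the term does not decrease. Otherwise, if no gap between them was capped, it decreases by at most $1/(2m)$, because $\log F$ is $1$-Lipschitz. If some gap between them was capped, the new term is at least $\log F(\log m)\ge-1/m$, and the old one was negative. There are at most $m$ terms. ∎

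*Proof of Theorem 1.* If $k\eta<40L$, the stated bound exceeds $n$ for large $C$. Otherwise a Chernoff bound shows that $K_{i,i+1}\ge k\eta/2$ for all $i$ with $J_i>\eta$, except with probability $nm^{-5}$.

Consider all $\theta''\in G$ and all families $M$ of disjoint pairs with $\theta_i-\theta_j\ge\varepsilon$ and $\theta''_i\le\theta''_j$. There are at most $m^{6n}$ choices. For each, apply Lemma 1 with $q_{ab}=F(\theta''_a-\theta''_b)$ and $x=11nL$. The total failure probability is at most $nm^{-5}+3m^{-5n}\le m^{-3}$.

Now let $\sigma$ be near-ML, and let $M$ be a largest family of its disjoint $\varepsilon$-inversions. Lemma 2 gives $\theta''\in G$ with $\theta''_i\le\theta''_j$ on $M$ and with $\log\Lambda\ge-10nL-1\ge-x$. Therefore
$$\big(|M|-H(\eta)\big)\frac{k\eta}2\le\sum_MK_{ij}\le\frac{CnL}{\varepsilon^2}.\qquad∎$$

## B Analysis of Sorting Procedures

### B.1 Proof of Theorem 2

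Say that an item $v$ is *inside* an interval $I$ if $[\theta_v-1,\theta_v+1]\subseteq I$. Let $I^{+d}$ be $I$ extended by $d\ge0$ at both ends.

**Lemma 3.** *Consider one shuffled run of any procedure, and let $i$ be inside $I$.*

*(a) $J_i(I^{+d})\le Ce^dJ_i(I)$.*

*(b) The probability that $i$ takes part in an upset, or is compared with an item inside $I$, is at most $CJ_i(I)$.*

*(c) If $j$ is also inside $I$, then $J_j(I)\le CJ_i(I)$.*

*Proof.* Let $B_t$ be the event that $i$ faces a bar in $I$ at time $t$. Suppose that events $A_t$ satisfy $\mathbf P(A_t\mid\text{past})\le\kappa\,\mathbf P(B_t\mid\text{past})$, where the past includes the shuffle. Then
$$\mathbf P\Big(\bigcup_tA_t\Big)\le J_i(I)+\sum_t\mathbf P(A_t\text{ and no earlier }B_s)\le(1+\kappa)J_i(I).$$

For (a), let $A_t$ be the event that $i$ faces a bar in $I^{+d}\setminus I$. The last bound in (1) gives $\kappa=2e^{d+1}$.

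For (b), an upset against an opponent at score distance $s$ has probability at most $e^{-s}$. The bar then falls within $1$ of $\theta_i$ with probability at least $e^{-s-1}/4$. Against an opponent inside $I$, the bar falls in $I$ with probability at least $F(1)-F(-1)$. In both cases $\kappa$ is a constant.

For (c), replace $\theta_i$ by $\theta_j$, and mark probabilities in the new model with a tilde. Run both models with the same randomness. The executions agree, and $i$ faces the same bars, up to and including the first time that $i$ faces a bar in $I$. Hence $\tilde J_i(I)=J_i(I)$. In the new model $i$ and $j$ have equal scores, so the shuffle gives $\tilde J_j(I)=\tilde J_i(I)$. If $i$ faces no bar in $I$ and never meets $j$, then $j$ faces the same bars in both executions. Thus
$$J_j(I)\le\tilde J_j(I)+J_i(I)+\mathbf P(i\text{ meets }j),$$
and (b) bounds the last term. ∎

Let $Q$ be a set of consecutive items. A step of the path *jumps* $Q$ if it goes from an item of index greater than $\max Q$ to one of index less than $\min Q$. Such a step is an upset. Its *length* is the difference between the two scores.

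**Lemma 4.** *Let $Q$ consist of at least two consecutive items, all inside $I$, and let $i\in Q$. For any sorting procedure, the expected number of steps that jump $Q$ is at least $|Q|\big(\frac12-CJ_i(I)\big)$.*

*Proof.* Call a member of $Q$ *quiet* if it takes part in no upset and meets no other member of $Q$. By Lemma 3(b) and (c), each member fails to be quiet with probability at most $CJ_i(I)$.

List $Q$ in the order of the path. This gives $|Q|-1\ge|Q|/2$ successive couples $(v,v')$, and each member belongs to at most two of them. Suppose both $v$ and $v'$ are quiet. Then the successor of $v$ on the path has index greater than $\max Q$, and the predecessor of $v'$ has index less than $\min Q$. The stretch between $v$ and $v'$ contains no member of $Q$, so it contains a jump. Different couples give different jumps. ∎

**Lemma 5.** *For any sorting procedure, any scores and $\eta\in(0,1]$,*
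$$H(\eta)\le Cn(\tau\eta^2)^{1/3}\log(e\tau/\eta).$$

*Proof.* We may assume that $\eta$ is below a small constant, since otherwise the bound exceeds $n$. Call $i<n$ *hidden* if $J_i\le\eta$. For each integer $z$ such that $[z,z+1)$ contains the score of a hidden item, choose one such item $i_z$. Let $Q_z$ be the set of all items with scores in $[z,z+1)$ if there are at least two, and let $Q_z=\{i_z,i_z+1\}$ otherwise. Then $\sum_z|Q_z|\ge H(\eta)$.

All members of $Q_z$ are inside $I_{i_z}^{+1}$. Lemmas 3(a) and 4 give
$$\mathbf E[\text{number of steps jumping }Q_z]\ge|Q_z|/4.\tag{5}$$
Any item $v$ is inside $I_{i_z}^{+s}$ for $s=|\theta_v-\theta_{i_z}|$. The three parts of Lemma 3 therefore give
$$\mathbf P(v\text{ takes part in an upset})\le C\eta\,e^{|\theta_v-\theta_{i_z}|}.\tag{6}$$

We count the pairs consisting of a step and a set $Q_z$ that it jumps. A step of length $s$ jumps at most $s+2$ of these sets, because $\theta_{i_z}$ must lie between its two scores. Fix $d\ge0$. A comparison at score distance $s$ is an upset with probability at most $e^{-s}$, and $(s+2)e^{-s}$ is decreasing. Hence steps longer than $2d$ contribute at most
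$$T(2d+2)e^{-2d}\tag{7}$$
in expectation.

A jump of length at most $2d$ has an endpoint whose score is within $d$ of some $\theta_{i_z}$. Each item is an endpoint of at most two steps. By (6), these jumps contribute at most $Cn(2d+2)\eta e^d$. Comparing with (5),
$$H(\eta)\le Cn(d+1)\big(\tau e^{-2d}+\eta e^d\big).$$
Take $e^{3d}=\tau/\eta$. ∎

*Proof of Theorem 2.* Put $g=\log(e\tau/\delta)$ and $\eta=c_0(\delta/g)^{3/2}\tau^{-1/2}$. Lemma 5 gives $H(\eta)\le Cc_0^{2/3}\log(e/c_0)\,\delta n$, which is at most $\delta n/4$ for a small constant $c_0$.

The second term in Theorem 1 is at most $\delta n/4$ once $k/\log(kT)\ge C/(\eta\varepsilon^2\delta)$. The left-hand side increases with $k$, and the inequality holds at the stated threshold when its constant is large enough. Hence $2\nu_\varepsilon(\sigma)\le\delta n$. ∎

### B.2 Proof of Theorem 3

Call the scores *regular* if, for all $i<j$,
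$$\tfrac12(j-i)-5L\ \le\ \lambda(\theta_i-\theta_j)\ \le\ 2(j-i)+10L.\tag{8}$$
A sum $S$ of $r$ independent unit exponentials has $\mathbf Ee^{-S}=2^{-r}$ and $\mathbf Ee^{S/2}=2^r$. By Markov's inequality and a union bound, Poisson scores are regular with probability at least $1-m^{-3}$. In the next two lemmas, the scores are fixed and regular, and the procedure is a sorting procedure.

**Lemma 6.** *For $1/m\le\eta\le1$, we have $H(\eta)\le Cn\tau L^3\eta^2$.*

*Proof.* Let $c_1$ be a small constant. The bound is trivial if $\eta>c_1/L$. Otherwise define $d\in[0,L]$ by $e^d=c_1/(L\eta)$, and use the sets $Q_z$ from the proof of Lemma 5.

By (5), $Q_z$ can be jumped, so it contains neither item $1$ nor item $n$. There are thus scores on both sides of $[z,z+1)$, and (8) gives
$$|Q_z|\ge\max(2,\ \lambda/2-5L-1)\ge c(\lambda+L)/L .$$
Also by (8), each unit interval holds at most $C(\lambda+L)$ scores. Summing (6), the expected number of jumps over $Q_z$ of length at most $2d$ is at most $C(\lambda+L)\eta e^d$. For small $c_1$ this is at most $|Q_z|/8$. Now (5) and (7) give $H(\eta)/8\le T(2d+2)e^{-2d}$. ∎

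**Lemma 7.** *If $k\ge CL$, then with probability at least $1-Cm^{-3}$, every $j$ satisfies $|\rho(j)-j|\le W$, where $W=\lceil C\lambda L^2\rceil$.*

*Proof.* Let $w=\lceil20\lambda L\rceil$. By (8), $j-i\ge w$ implies $\theta_i-\theta_j\ge5L$. Except with probability $2m^{-4}$, no item ever beats one that is $w$ or more ranks above it.

For $j-i\ge w$, the set $\{i,\dots,j\}$ is jumped at most $Te^{-5L}\le1/4$ times per run in expectation. Lemma 4 then gives $J_i([\theta_j-1,\theta_i+1])\ge c$. By a Chernoff bound, except with probability $m^{-3}$,
$$K_{ij}\ge ck\quad\text{whenever }j-i\ge w.\tag{9}$$

*Expansion.* Let $N^+(A)$ be the set of items beaten by a member of $A$, and $N^-(B)$ the set of items that beat a member of $B$. We show that the following holds with the required probability. Whenever $|A|=|B|=s\ge1$, $\max A+w\le\min B$, and no chain of at most two wins leads from $A$ to $B$,
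$$|N^+(A)\cap[1,\max B+w]|>50s,\qquad|N^-(B)\cap[\min A-w,n]|>50s.\tag{10}$$

Suppose the first set, call it $X$, has at most $50s$ elements. Put $S=A\cup X\cup\{v:v>\max B+w\}$. Then $S$ contains $A$ and is disjoint from $B$. No member of $A$ has beaten an item outside $S$, and no member of $S$ has beaten a member of $B$.

Define $q$ by giving these two kinds of wins probability zero, giving their opposites probability one, and keeping all other probabilities at their true values. Then $\Lambda\ge1$. For $i\in A$ and $j\in B$, we have $q_{iv}=0$ if $v\notin S$, and $q_{jv}=1$ if $v\in S$. So (2) holds when $M$ matches $A$ to $B$ in increasing order.

There are at most $m^{102s}$ triples $(A,B,X)$. Apply Lemma 1 to each, with $\varepsilon=1$ and $x=110sL$, and sum the failure probabilities over $s$. Except with probability $Cm^{-8}$, any violation of the first bound in (10) implies $\sum_MK_{ij}\le CsL$. This contradicts (9) when $k/L$ is large enough. The second bound is proved in the same way, with $S$ the complement of $B\cup N^-(B)\cup\{v:v<\min A-w\}$.

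*Short chains.* Let $g=j-i\ge CwL$, and choose $u$ with $g/24<2^u\le g/12$. For large $C$ we have $g\ge(8u+4)w$. For $t\le u$, we construct a set $A_t$ of $2^t$ items, each reachable from $i$ by at most $2t$ wins, with
$$\max A_t\le p_t:=i+2wt+3\cdot2^t .$$
Note that $p_t\le j$. Start with $A_0=\{i\}$. Given $A_t$ with $t<u$, consider the $3\cdot2^t$ items immediately after $p_t+w$. If $2^{t+1}$ of them are reachable from $A_t$ by at most two wins, take those. Otherwise $2^t$ of them form an unreachable set $B$. Then (10) provides $2^{t+1}$ members of $N^+(A_t)$ with index at most $p_{t+1}$.

Symmetrically, there is a set $B_u$ of $2^u$ items, each reaching $j$ by at most $2u$ wins, with $\min B_u\ge j-2wu-3\cdot2^u$. It follows that $\max A_u+w\le\min B_u$.

Each win climbs fewer than $w$ ranks. Hence $N^+(A_u)$ lies in $[i-(2u+1)w,n]$, and $\max B_u\le j+2uw$. The set $N^+(A_u)\cap[1,\max B_u+w]$ therefore has at most $2g<50\cdot2^u$ elements. By (10), a chain of at most two wins leads from $A_u$ to $B_u$. So $i$ reaches $j$ by at most $4u+2\le4\log_2n$ wins.

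This gives $\rho(j)\ge j-CwL$. The limit on climbing gives $\rho(j)\le j+4w\log_2n$. ∎

*Proof of Theorem 3.* Fix regular scores. The likelihood ratio of each vector in $G$ has mean at most one. By Markov's inequality and Lemma 2, $\sup\ell\le\ell(\theta)+8nL+1$ except with probability $m^{-3n}$. The true ranking is then near-ML, and by Lemma 7 it is $2W$-banded.

The chosen value of $b$ is therefore at most $2W$, so $\sigma$ inverts no pair more than $4W$ ranks apart. This proves the bound on the maximum displacement.

Put $\varepsilon_0=\mu/\lambda=\tau^{1/4}/\sqrt k$. If $\varepsilon_0>1$, we already have $\Delta(\sigma)\le4W\le CL^2\mu$ on these events. Assume $\varepsilon_0\le1$. For $\varepsilon\in(0,1]$, apply Theorem 1 and Lemma 6 with $\eta=(\tau k\varepsilon^2L^2)^{-1/3}\ge1/m$. This gives
$$\nu_\varepsilon(\sigma)\le CnL^2(\varepsilon_0/\varepsilon)^{4/3},\tag{11}$$
a bound that is trivial if $\eta>1$.

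Let $\varepsilon_1=\max(\mu,\sqrt\mu)/\lambda$, which lies in $[\varepsilon_0,1]$. We use (11) at the $O(L)$ powers of two in $(\varepsilon_1/2,1]$, and count inversions by their score gap.

- *Gap below $\varepsilon_1$.* Under the Poisson law, the expected number of such pairs is at most $n\lambda\varepsilon_1\le n(\mu+\sqrt\mu)$.
- *Gap in $[\varepsilon,2\varepsilon)$.* A set of $2\nu_\varepsilon$ items meets all these inversions, and by (8) each item belongs to at most $C(\lambda\varepsilon+L)$ of them. Summing (11) over $\varepsilon$ gives at most
$$CnL^2\big(\lambda\varepsilon_0+L(\varepsilon_0/\varepsilon_1)^{4/3}\big)\le CnL^3(\mu+\sqrt\mu).$$
- *Gap at least $1$.* There are at most $2\nu_1\cdot8W\le CnL^4\mu$ such inversions.

The excluded events have total probability at most $CLm^{-3}$. Since $\Delta\le n$ and $\mu\ge m^{-1/2}$, they add at most $C\mu$ to $\mathbf E\Delta$. ∎

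## C Proofs of the Lower Bounds

The Kullback–Leibler divergence from a coin of bias $F(s)$ to one of bias $F(s')$ equals $\frac12F'(\xi)(s-s')^2$ for some $\xi$ between $s$ and $s'$. It is thus at most $(s-s')^2/8$, and at most $2F'(s)(s-s')^2$ when $|s-s'|\le1$. Under adaptive sampling, the divergence between two records is the expected sum of the divergences of their comparisons.

We use one family of instances twice. Let $(\log n)/n\le\delta\le1/100$ and $N=\lceil20\delta n\rceil$, so that $N\le n/4$ for large $n$. Give $N$ designated *middle* items independent scores, uniform on $\{0,\varepsilon\}$. Divide the other items as evenly as possible into *high* items of score $D$ and *low* items of score $-D$. Let $V$ be the sum of $F'(\theta_a-\theta_b)$ over all comparisons that involve a middle item.

**Lemma 8.** *For large $n$, any strategy that is $(\varepsilon,\delta)$-accurate on this family with probability at least $2/3$ has $\mathbf EV\ge cN/\varepsilon^2$.*

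*Proof.* Read the middle scores in the output order, as a string of bits. Accuracy puts this string within Hamming distance $N/20$ of one of the $N+1$ sorted strings.

Consider a reference experiment with the same random bits, but with outcomes generated as if all middle scores were zero. There the output is independent of the bits. By Hoeffding's inequality, the event above has probability at most $(N+1)e^{-2(9/20)^2N}\le e^{-N/3}$.

By data processing, the divergence from the real experiment to the reference one is at least $2N/9-\log2$. It is also at most $2\varepsilon^2\mathbf EV$. ∎

*Proof of Theorem 4.* Part (a) follows from Lemma 8 with $\delta=1/100$, because $V\le m/4$.

For (b), put $\varepsilon=\frac14\sqrt{n/m}$, so that $12\le\lambda\varepsilon\le n$ if $c$ is small. By Markov's inequality, with probability at least $1/2$ the scores span at most $2n/\lambda$. Fix such scores. They are covered by at most $3n/(\lambda\varepsilon)$ intervals of length $\varepsilon$.

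At least $n/2$ items take part in at most $4m/n$ comparisons in expectation. By convexity, at least $n\lambda\varepsilon/48$ pairs of these items share an interval.

Let $p$ be the probability that such a pair is inverted. Because the names are random, exchanging the two scores changes the probability of that output order from $p$ to $1-p$. The exchange has divergence at most $(8m/n)(2\varepsilon)^2/8=1/4$. Pinsker's inequality gives $p\ge1/4$. Summing over the pairs proves (b). ∎

*Proof of Theorem 5(a).* Let $r=\lceil C_1\log n\rceil$ for a large constant $C_1$. The procedure has three stages.

1. Scan the first $r$ slots, keeping a current best that is replaced whenever it loses a majority of $r$ games to the next slot. Find a worst slot in the same way. Label these two anchors high and low.
2. Play every other slot $r$ times against each anchor. Label it high if it wins at least $r/4$ games against the high anchor. Otherwise label it low if it loses at least $r/4$ games against the low anchor, and middle if it does not.
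3. Form a list consisting of the spare high slots, then one triple (high, middle, low) for each middle slot, then the spare low slots. Compare each pair of neighbors until the earlier one wins.

If the anchors coincide, the list cannot be formed, or $\lfloor T/2\rfloor$ comparisons have been used, the procedure switches to Mergesort. It is a sorting procedure with bound $T$.

Use the family above with $e^{2D}=T/(100N)$. For large $n$ we have $D\ge5$. Except with probability $n^{-5}$, the first $r$ slots contain a high and a low item and, by Hoeffding's inequality, all labels are correct.

The first two stages use at most $T/4$ comparisons. With correct labels, the third stage needs $N-1$ wins of probability at least $e^{-2D}/2$ each, and fewer than $n$ wins of probability at least $1/2$ each. By a Chernoff bound it ends within $8n+\lceil8Ne^{2D}\rceil<T/4-1$ comparisons, except with probability $e^{-n}+e^{-N}$. A wrong label or a switch to Mergesort thus has probability at most $2n^{-5}$.

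We now bound the expected contribution of one run to $V$.

- The first stage involves a middle item with probability at most $rN/n$, so it contributes at most $2r^3N/n$.
- With correct labels, a middle item plays at most $2r+4$ further games in expectation, all at score distance at least $D-1$. These games contribute at most $(2r+4)Ne^{1-D}$.
- The failure events contribute at most $2Tn^{-5}$.

Since $T\le n^{3/2}$, we have $e^{-D}\ge n^{-3/4}$, and the second term dominates. Over $k$ runs, $\mathbf EV\le CkNe^{-D}\log n$. Lemma 8 gives $k\ge ce^D/(\varepsilon^2\log n)$, and $e^D\ge c\sqrt{\tau/\delta}$. ∎

*Proof of Theorem 5(b).* For $a=1,\dots,n-1$, compare slots $a$ and $a+1$ until slot $a$ wins. Switch to Mergesort after $10n$ comparisons.

Consider two instances, in which the item in slot $a$ has score $a/n$ or $-a/n$ respectively. In both, the switch has probability at most $e^{-cn}$. The divergence of one run is therefore at most
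$$10n\,(2/n)^2/8+Ce^{-cn}n\log n\le C/n .$$
No ranking is $(1/4,1/10)$-accurate for both instances. Indeed, some item in the first quarter of the slots and some item in the last quarter avoid both exceptional sets, and the instances require opposite orders for them. The laws of the two records must therefore be at total variation distance at least $1/3$. Pinsker's inequality gives $k\ge cn$. ∎
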